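\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\bx}{\mathbf{X}}
\newcommand{\bz}{\mathbf{Z}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\bg}{\mathbf{G}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}

\title{Clustering correlated variables:\\ the exact minimax sample size}
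\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the finest partition of $p$ Gaussian variables whose
clusters have small canonical correlations. B\"uhlmann, R\"utimann, van de Geer
and Zhang gave a sufficient condition for consistency of an agglomerative
algorithm. We determine the sharp threshold for large clusters. Suppose that the
clusters have at most $d$ variables, that canonical correlations between them
are at most $\tau_-$, and that every splitting of a cluster produces one of at
least $\tau_+$. If $p/d\to\infty$ and $\log p=o(d/\log^2d)$, the minimax sample
size is $(1+o(1))\kappa^*d$, with an explicit constant
$\kappa^*=\kappa(\tau_-,\tau_+)$. It is attained in polynomial time by merging
clusters at random according to a bias-corrected canonical correlation. Below
the threshold, the worst-case success probability of every method tends to zero.
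We also find the exact threshold of the original algorithm, which always exceeds
twice the optimal one.
\end{abstract}

\section{Introduction}

In a linear model $\mathbf{Y}=\bx\beta^0+\boldsymbol{\eps}$ with an $n\times p$
design matrix and $p\gg n$, the effects of nearly collinear variables can hardly
be told apart. One remedy is to select groups of variables. \citet{brgz} form
the groups by merging clusters until all canonical correlations between them are
at most a level $\tau$. Their Theorems 2.1 and 2.2 show that this gives the
finest such partition, and that it recovers the population partition when
\begin{equation}\label{model}
\mbox{the rows of $\bx$ are i.i.d. }\mathcal{N}_p(0,\Sigma),\qquad \Sigma_{jj}>0,
\end{equation}
and a separation condition holds.

Our goal is to find how many observations this recovery really takes. Consider
clusters of rank $d$, with canonical correlations $0.5$ between clusters and
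$0.9$ within them, in the sense of Definition \ref{def} below. The condition of
\citet{brgz} then asks for about $482\,d$ observations. We show that for large
$d$ their algorithm has its threshold at about $4.89\,d$, that a different
algorithm works from about $1.24\,d$, and that no method works below this.

\subsection{Relation to other work and new contribution}

To our knowledge, Theorem 2.2 of \citet{brgz} is still the best published
guarantee for this partition, and no matching lower bound is available.
\citet{bunea} obtain minimax rates for variable clustering in latent variable
models, and \citet{dg} select block-diagonal covariance structures. Their target
partitions differ from ours.

Much more is known for two given groups whose dimensions are proportional to
$n$. \citet{wachter} found the limiting distribution of the sample canonical
correlations under independence. \citet{bao} found the phase transition when
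finitely many population correlations are nonzero; see also \citet{bg}.
\citet{du} determine the information-theoretic threshold for detecting one
correlated pair against independence when the marginal covariances are known.
Like us, they use Gordon's inequality for the spectral edge and the second
moment method for the lower bound. \citet{hou} and \citet{zhang} treat population
correlations of growing rank through noncentral Fisher matrices. The idea of
removing the bias of a spiked eigenvalue with an empirical Stieltjes transform
is taken from this literature \citep{baiding,hou,bg}.

Our contribution has three parts. First, we obtain the exact constant when the
clusters may be dependent up to a level $\tau_-\ge0$, with cross-covariances of
any rank and arbitrary unknown covariances inside the clusters. For $\tau_-=0$
the constant corresponds to the transition of \citet{bao} for two groups of size
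$d/2$. Second, we construct least favorable covariance matrices which match this
constant for all $\tau_-<\tau_+$. Third, we show that the groups need not be
given. An agglomerative algorithm tests groups that it has built from the same
data, and a union bound over all subsets of a cluster would spoil the constant.
We avoid this loss by choosing merges with the exponential mechanism of
\citet{mt}. That randomized selection limits selection bias is the principle of
adaptive data analysis \citep{dwork,rz}; Lemma \ref{l.adapt} gives the version
needed here.

\section{Clustering covariables}\label{sec.cluster}

For disjoint nonempty $A,B\subseteq\{1,\ldots,p\}$, let $\rho(A,B)$ be the largest
population canonical correlation. Its sample version $\hrho(A,B)$ is the cosine
of the smallest angle between the column spaces of $\bx^{(A)}$ and $\bx^{(B)}$.
Neither decreases when $A$ or $B$ is enlarged. The rank of $A$ is that of
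$\Sigma_{A,A}$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for
Euclidean norm or cardinality, and $z=\mathrm{artanh}$.

\subsection{Clustering using canonical correlations}

\begin{defi}\label{def}
Let $0\le\tau_-<\tau_+<1$. The class $\cS(p,d,m)$ consists of all $\Sigma$ for
which there is a partition $\cG^0=\{G_1,\ldots,G_q\}$ of $\{1,\ldots,p\}$ such that
\begin{itemize}
\item[(a)] $\rho(G_r,G_\ell)\le\tau_-$ for all $r\ne\ell$;
\item[(b)] every partition of a cluster $G_r$ into two or more parts has two
parts $A,B$ with $\rho(A,B)\ge\tau_+$;
\item[(c)] every cluster has rank at most $d$ and at most $m$ elements.
\end{itemize}
\end{defi}

Conditions (a) and (b) are those of \citet[Theorem 2.2]{brgz} without the margins
for sampling error. For each $\tau\in[\tau_-,\tau_+)$ they make $\cG^0$ the finest
partition with between-cluster canonical correlations at most $\tau$. In
particular, $\Sigma$ determines $\cG^0$. We recall the estimator $\hat\cG(\tau)$ of
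that paper as Algorithm \ref{alg1}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Begin with the partition into singletons.
\STATE While two clusters have $\hrho>\tau$, merge a pair with the largest $\hrho$.
\end{algorithmic}
\caption{The estimator $\hat\cG(\tau)$.}\label{alg1}
\end{algorithm}

\subsection{Randomized clustering using corrected canonical correlations}

Let $a,b$ be the ranks of $\bx^{(A)},\bx^{(B)}$, let $\gamma_1=a/n$ and
$\gamma_2=b/n$, and let $\hrho_1\ge\cdots\ge\hrho_{a\wedge b}$ be all sample
canonical correlations. Put
\[
\psi(y)=\Big(1-\frac{1-\gamma_1}{y}\Big)\Big(1-\frac{1-\gamma_2}{y}\Big),\qquad
\hat h(\lambda)=\frac{1-\gamma_1-\gamma_2}{1-\lambda^2}
-\frac1n\sum_j\frac{\hrho_j^2}{\lambda^2-\hrho_j^2}.
\]
For $\eta>0$ and $\hat\lambda=\hrho_1+\eta$, define the score
\begin{equation}\label{score}
T(A,B)=\frac{\psi(\hat h(\hat\lambda)\vee1)}{\hat\lambda^2}\ \mbox{ if }\hat\lambda<1,
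\qquad T(A,B)=1\ \mbox{ if }\hat\lambda\ge1.
\end{equation}
It serves as a corrected version of $\hrho(A,B)^2$. When $a=1$ and $n$ is large,
it is essentially the adjusted $R^2$ computed from $R=\hat\lambda$.

The tuning constants involve two functions. For $0\le\tau<\rho<1$, let
\begin{equation}\label{kappa}
\kappa(\tau,\rho)=\frac14\left\|\begin{pmatrix}1&1\\
\coth(z(\rho)-z(\tau))&\coth(z(\rho)+z(\tau))\end{pmatrix}\right\|^2 .
\end{equation}
This exceeds one, and it is continuous and strictly decreasing in $\rho$. For
$0<\gamma<1/2$ and $\tau_-<\rho<1$, let
\begin{equation}\label{flat}
\Phi_\gamma(\rho)=\rho\,\frac{x+\gamma}{x+\gamma\tau_-^2},\qquad
x=\frac{\rho^2-\tau_-^2}{1-\rho^2}.
\end{equation}
Choose $\tau_0\in(\tau_-,\tau_+)$ and set
\begin{equation}\label{tuning}
\begin{gathered}
\gamma=\frac1{2\kappa(\tau_-,\tau_0)},\qquad
\delta=\frac{\tau_+^2-\tau_0^2}{6},\qquad \theta=\tau_0^2+3\delta,\\
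\tau_1=\sqrt{\tau_0^2+\delta},\qquad
\eta=\frac{\tau_0}{2}\Big(\frac{\Phi_\gamma(\tau_1)}{\Phi_\gamma(\tau_0)}-1\Big).
\end{gathered}
\end{equation}
Lemma \ref{l.flat} shows that $\eta>0$. The new estimator $\tilde\cG$ is given by
Algorithm \ref{alg2}. It evaluates $O(p^2)$ scores and uses neither $d$, $m$ nor $q$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Begin with the partition into singletons.
\STATE For each pair of current clusters, set $T(A,B)=0$ if
$\mathrm{rank}(\bx^{(A\cup B)})>2\gamma n$, and use (\ref{score}) otherwise. Call
the pair eligible if $T(A,B)>\theta$.
\STATE If no pair is eligible, stop. Otherwise draw an eligible pair with
probability proportional to $n^{6T(A,B)/\delta}$, merge it, and return to step 2.
\end{algorithmic}
\caption{The estimator $\tilde\cG$.}\label{alg2}
\end{algorithm}

\section{Theoretical results}\label{sec.theory}

We treat first the best possible method and then Algorithm \ref{alg1}. Model
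(\ref{model}) is assumed throughout.

\subsection{The minimax sample size}

Write $\kappa^*=\kappa(\tau_-,\tau_+)$, and let
\[
\pi^*=\sup_{\check\cG}\ \inf_{\Sigma\in\cS(p,d,m)}\PP[\check\cG=\cG^0]
\]
be the minimax success probability over all, possibly randomized, estimators.

\begin{theo}\label{th.lower}
Let $8\le d\le m\wedge p$ and $0<\eps<1$. If $n\le(1-\eps)\kappa^*(d-7)$, then
\[
\pi^*\le(1-\eps^2/4)^{\lfloor p/d\rfloor}.
\]
\end{theo}

\begin{theo}\label{th.upper}
There are $C,c>0$, depending only on $\tau_-,\tau_0,\tau_+$, such that for all
$n\ge\kappa(\tau_-,\tau_0)\,d$ and all $\Sigma\in\cS(p,d,m)$,
\[
\PP[\tilde\cG\ne\cG^0]\le Cp\exp\Big(-\frac{c\,n^2}{n+m\log^2n}\Big).
\]
\end{theo}

The proofs are in Sections \ref{p.lower} and \ref{p.upper}. Taking $\tau_0$ so
close to $\tau_+$ that $\kappa(\tau_-,\tau_0)\le(1+\eps)\kappa^*$ gives our main
result.

\begin{corr}\label{main}
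Fix $\tau_-<\tau_+$ and $\eps\in(0,1)$. Let $d\to\infty$, $p/d\to\infty$, $m\ge d$
and $m\log^2d\,\log p=o(d^2)$. If $n\le(1-\eps)\kappa^*d$, then $\pi^*\to0$. If
$n\ge(1+\eps)\kappa^*d$, then Algorithm \ref{alg2} with this $\tau_0$ recovers
$\cG^0$ with probability tending to one, uniformly over $\cS(p,d,m)$.
\end{corr}

For $m=d$ the growth condition reads $\log p=o(d/\log^2d)$. It also allows
singular clusters with many more than $n$ variables.

\subsection{The threshold of Algorithm \ref{alg1}}

Define
\[
\kappa_1=\min_{\tau_-<\rho<\tau_+}
\frac{(\rho-\tau_+\tau_-^2)(1-\rho^2)}{(\rho^2-\tau_-^2)(\tau_+-\rho)}.
\]

\begin{theo}\label{th.alg1}
Fix $\tau_-<\tau_+$ and $\eps\in(0,1)$.
\begin{enumerate}
\item There are $\tau\in(\tau_-,\tau_+)$ and $C,c>0$, depending only on
$\tau_\pm$ and $\eps$, such that $\PP[\hat\cG(\tau)\ne\cG^0]\le Cp^2e^{-cn}$ for all
$n\ge(1+\eps)\kappa_1d$ and all $\Sigma\in\cS(p,d,p)$.
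\item If $n\to\infty$, $n\le(1-\eps)\kappa_1d$ and $p\ge2d+2$, there are
$\Sigma\in\cS(p,d,d)$ for which
$\PP[\hat\cG(\tau)=\cG^0\mbox{ for some }\tau]\to0$.
\item $\kappa_1>2\kappa^*$.
\end{enumerate}
\end{theo}

The proof is in Section \ref{p.alg1}. By statement 2, no data-driven choice of
$\tau$ closes the gap to Algorithm \ref{alg2}.

For very large $p$, or for levels that vary with $n$, a simpler argument gives
the correct order. Let $\Delta=z(\tau_+)-z(\tau_-)$.

\begin{prop}\label{prop}
Let $\Sigma\in\cS(p,d,m)$, $t>0$ and $z(\tau)=(z(\tau_-)+z(\tau_+))/2$. If
\[
u:=\sqrt{2d/n}+\sqrt{2\{t+\log(q(q+1))\}/n}<\tanh(\Delta/4),
\]
then $\PP[\hat\cG(\tau)=\cG^0]\ge1-e^{-t}$. Conversely, if $d,m\ge2$, then
$\pi^*\le\exp(-\frac14\lfloor p/2\rfloor e^{-n\Delta^2/4})$.
\end{prop}

The proof is in Section \ref{p.prop}. Note that $\kappa^*\ge1/(4\Delta^2)$.
Together with Theorem \ref{th.lower}, the proposition thus shows that the minimax
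sample size is $(d+\log p)/\Delta^2$ up to absolute factors, whenever
$\Delta\le1$, $m\ge d\ge2$ and $p/d$ exceeds an absolute constant.

\subsection{A comparison}

Suppose that all clusters have rank $d$ and that the levels in (a) and (b) are
attained. Theorem 2.2 of \citet{brgz} then requires
\[
\tau_+-\tau_->\frac{8u_0}{(1-u_0)^2},\qquad
u_0=\sqrt{d/n}+\sqrt{2\{t+\log(q(q+1))\}/n}<1.
\]
This implies the condition of Proposition \ref{prop}, because $u\le\sqrt2u_0$ and
$\Delta\ge\tau_+-\tau_-$. Table \ref{tab} compares it, without its logarithmic
term, to the two exact thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$(\tau_-,\tau_+)$&earlier condition&Algorithm \ref{alg1} ($\kappa_1$)&minimax ($\kappa^*$)\\
\hline
$(0,\ 0.5)$&322&14.9&2.50\\
$(0.5,\ 0.9)$&482&4.89&1.24\\
$(0.8,\ 0.9)$&6722&18.3&2.64
\end{tabular}
\caption{Required values of $n/d$ as $d\to\infty$, rounded.}\label{tab}
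\end{table}

\section{Conclusions}

For large Gaussian clusters, exact recovery of the finest separated partition has
a sharp transition at $n=\kappa^*d$, and a polynomial-time method reaches it. The
proofs show that this is also the threshold for consistently testing
$\rho\le\tau_-$ against $\rho\ge\tau_+$ for two given groups of size $d/2$. To first
order, finding the groups costs nothing.

The sharp constant is proved for fixed levels $\tau_\pm$, which Algorithm
\ref{alg2} takes as input, and under the growth condition of Corollary
\ref{main}. When $\log p$ is comparable to $d$ or larger, we obtain only the order
of the sample size. We have not evaluated the constants $C,c$, so Table
\ref{tab} makes no claim about small samples.

\section{Proofs}

\subsection{Preliminaries}

We use the following standard facts. Here $\bg\in\R^{k\times l}$, $g,g'\in\R^k$ and
$\xi\in\R^l$ are independent with i.i.d.\ standard normal entries.

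(F1) If $l\le k$, each of the events $s_{\min}(\bg)<\sqrt k-\sqrt l-y$ and
$\|\bg\|>\sqrt k+\sqrt l+y$ has probability at most $e^{-y^2/2}$
\citep[Theorem II.13]{ds}.

(F2) If $f$ is 1-Lipschitz, then $\PP[|f(g)-\EE f(g)|>y]\le2e^{-y^2/2}$. If
$\|M\|\le1$ and $0<y\le1$, then $\PP[|g^TMg-\tr M|>ky]\le2e^{-cky^2}$. If $f_1,f_2$
are bounded and Lipschitz, then
\[
\Cov(f_1(g),f_2(g))=\int_0^1\EE\big\langle\nabla f_1(g),
\nabla f_2(sg+\sqrt{1-s^2}g')\big\rangle\,ds .
\]

(F3) For continuous functions $x,w,f$ on a compact index set, and for continuous
$f$ on the unit sphere, respectively,
\begin{align}
\EE\max\{x^T\bg w+f\}&\le\EE\max\{|w|\,g^Tx+|x|\,\xi^Tw+f\},\label{slep}\\
\EE\max_{|v|=1}\{f(v)-|\bg v|\}&\le\EE\max_{|v|=1}\{f(v)+\xi^Tv\}-\EE|g|.\label{gord}
\end{align}
These are the Slepian and Gordon inequalities \citep[Theorem 1.1]{gordon}. They
are applied to $x^T\bg w+|x||w|\zeta$, with an independent standard normal $\zeta$
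that is then removed by Jensen's inequality. The covariance of this process
exceeds that of $|w|g^Tx+|x|\xi^Tw$ by $(|x||x'|-x^Tx')(|w||w'|-w^Tw')\ge0$.

We also need another form of $\kappa$. For $0\le\tau<\rho<1$, let
\begin{equation}\label{N}
N=\frac12\begin{pmatrix}
\frac{(1-\rho)(1+\tau)}{\rho-\tau}&\frac{(1-\rho)(1-\tau)}{\rho+\tau}\\[1ex]
\frac{(1+\rho)(1-\tau)}{\rho-\tau}&\frac{(1+\rho)(1+\tau)}{\rho+\tau}
\end{pmatrix}
=\begin{pmatrix}\alpha_1&\alpha_2\\1+\alpha_1&1+\alpha_2\end{pmatrix}.
\end{equation}
The difference and the sum of its rows are the rows in (\ref{kappa}), so
$\|N\|^2=2\kappa(\tau,\rho)$. With $x=(\rho^2-\tau^2)/(1-\rho^2)$ we have
$\alpha_1(1+\alpha_2)=(1+\tau)^2/(4x)$ and $\alpha_2(1+\alpha_1)=(1-\tau)^2/(4x)$.
Hence
\begin{equation}\label{Ninv}
\det N=\frac\tau x,\qquad \|N\|_F^2=2+\frac{1+\tau^2}{x}+\frac{2\tau^2}{x^2}.
\end{equation}

\subsection{Proof of Theorem \ref{th.lower}}\label{p.lower}

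In this proof $\tau=\tau_-$, $\rho=\tau_+$, $k=\lfloor d/2\rfloor$ and
$\gamma=\|N\|^{-2}=1/(2\kappa^*)<1/2$. Let $\circ$ be the entrywise product, and put
\[
R=\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix},\quad
\Omega=\begin{pmatrix}\rho&-1\\-1&\rho\end{pmatrix},\quad
D=\Omega\circ R\succ0,\quad \Sigma_0=R\otimes I_k .
\]
Under $\Sigma_0$, the two halves of a $2k$-vector have all canonical correlations
equal to $\tau$. For $U\in\R^{k\times2}$, let $u,v$ be the columns of $UD^{-1/2}$
and let $W_U=\left(\begin{smallmatrix}u&0\\0&v\end{smallmatrix}\right)\in\R^{2k\times2}$.
Then
\[
W_U^T\Sigma_0W_{U'}=Q(U^TU'),\qquad Q(O):=R\circ(D^{-1/2}OD^{-1/2}),\qquad
\tr(\Omega Q(O))=\tr\,O .
\]

\emph{Step 1: a quadratic form.} Use the basis $(1,\pm1)^T/\sqrt2$, indexed by
$\pm$. In it $\Omega=\diag(\rho-1,\rho+1)$ and $D=\diag(\rho-\tau,\rho+\tau)$. Also
$R\circ Y=\frac{1+\tau}2Y+\frac{1-\tau}2JYJ$, where $J$ exchanges the two basis
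vectors. So $Q=Q(O)$ satisfies
\[
\big((1-\rho)Q_{++},\,(1+\rho)Q_{--}\big)^T=N(O_{++},O_{--})^T,
\]
and $Q$ is diagonal when $O$ is. Therefore
\begin{equation}\label{quad}
\tr(\Omega Q\Omega Q^T)=|N(O_{++},O_{--})^T|^2-(1-\rho^2)(Q_{+-}^2+Q_{-+}^2)
\le\|O\|_F^2/\gamma,
\end{equation}
with equality for some $O_*\ne0$ that is diagonal in this basis.

\emph{Step 2: the alternatives.} For $U$ with orthonormal columns, define
\[
\Sigma_U=\Sigma_0-\gamma\Sigma_0W_U\Omega W_U^T\Sigma_0
=\Sigma_0^{1/2}(I+E_U)\Sigma_0^{1/2}.
\]
The nonzero eigenvalues of $E_U$ are those of $-\gamma\Omega Q(I)$, namely
$\gamma(\alpha_1+\alpha_2)$ and $-\gamma(2+\alpha_1+\alpha_2)$. Since
$1/\gamma\ge(1+\alpha_1)^2+(1+\alpha_2)^2$, we have $\|E_U\|<1$ and
$\Sigma_U\succ0$. For $W=W_{UO_*}\neq0$, equality in (\ref{quad}) gives
\[
\tr(\Omega W^T\Sigma_UW)=\|O_*\|_F^2-\gamma\,\tr(\Omega Q(O_*)^T\Omega Q(O_*))=0 .
\]
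Thus there are linear combinations $Y_1,Y_2$ of the two halves, not both zero,
with $2\Cov(Y_1,Y_2)=\rho\{\Var(Y_1)+\Var(Y_2)\}$ under $\Sigma_U$. The canonical
correlation of the halves is therefore at least $\rho$.

\emph{Step 3: the second moment.} Let $U,U'$ be independent uniform orthonormal
frames and $O=U^TU'$. Let $L$ be the likelihood ratio, for $n$ observations, of
the mixture over $U$ with respect to $\Sigma_0$. As $\|E_U\|<1$, Gaussian
integration gives $\EE_0L^2=\EE\det(I-E_UE_{U'})^{-n/2}$. By (\ref{quad}),
\begin{align*}
\det(I-E_UE_{U'})&=1-\gamma^2\tr(\Omega Q\Omega Q^T)+\gamma^4(\det\Omega\det Q)^2\\
&\ge1-\gamma\|O\|_F^2\ \ge\ \det(I_2-O^TO)^\gamma .
\end{align*}
The last step is the arithmetic--geometric mean inequality with weights
$\gamma,\gamma,1-2\gamma$. The variable $\det(I_2-O^TO)$ has Wilks' distribution,
that of a product of independent $\mathrm{Beta}(\frac{k-2}2,1)$ and
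$\mathrm{Beta}(\frac{k-3}2,1)$ variables \citep[Section 8.4]{anderson}. Our
assumption gives $\gamma n\le(1-\eps)(k-3)$, so
\[
\EE_0L^2\le\frac{k-2}{k-2-\gamma n}\cdot\frac{k-3}{k-3-\gamma n}\le\eps^{-2}.
\]
By Jensen's inequality under the mixture, the Bayes error for equal prior
weights is
\[
\tfrac12\EE_0(L\wedge1)\ge\tfrac12\EE_0\frac{L}{1+L}\ge\frac1{2(1+\EE_0L^2)}
\ge\frac{\eps^2}4 .
\]

\emph{Step 4: from testing to clustering.} In each half, replace the coordinates
$y_1,\ldots,y_k$ by $y_1,y_1+sy_2,\ldots,y_1+sy_k$. This invertible map changes
neither the testing problem nor the canonical correlations of the halves. The
spectra of $\Sigma_0$ and $\Sigma_U$ lie in a fixed compact subset of
$(0,\infty)$. So for small $s>0$, all correlations inside a half are at least
$\tau_+$. The block then consists of two clusters under $\Sigma_0$. Under
$\Sigma_U$ it is one cluster, because a nontrivial partition either splits a half
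or consists of the two halves.

Take $\lfloor p/d\rfloor$ independent blocks with independent priors, and fill up
with independent singletons. All resulting covariance matrices belong to
$\cS(p,d,m)$. The posterior factorizes over the blocks, so the Bayes probability
of deciding every block correctly is at most
$(1-\eps^2/4)^{\lfloor p/d\rfloor}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th.upper}}\label{p.upper}

We begin with nonrandom pairs of groups. In Lemmas \ref{l.lip}--\ref{l.flat},
$\gamma\in(0,1/2)$ and $\eta>0$ are arbitrary but fixed. Call a pair $(A,B)$
\emph{regular} if $\rho(A,B)<1$ and the ranks satisfy $a+b\le2\gamma n$; sample and
population ranks then agree almost surely. Limits are taken as $n\to\infty$ along
an arbitrary sequence of covariance matrices and regular pairs. With population
canonical correlations $\rho_1\ge\cdots\ge\rho_{a\wedge b}$, put
\[
h(\rho)=\frac1{1-\rho^2}+\frac1n\sum_j\frac{\rho_j^2}{\rho^2-\rho_j^2},\qquad
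\Phi(\rho)=\frac{\sqrt{\psi(h(\rho))}}{\rho},\qquad \rho_1<\rho<1 .
\]

Write $\bx=\bz\Sigma^{1/2}$ with a standard Gaussian matrix $\bz$, and let
$c_1=(1-\sqrt{2\gamma})/2$. Let $\cE_A$ be the event that $|\bz v|\ge c_1\sqrt n|v|$
for all $v$ in the span of the columns of $\Sigma^{1/2}$ indexed by $A$. By (F1),
$\PP[\cE_A^c]\le e^{-c_1^2n/2}$ if $A$ has rank at most $2\gamma n$.

\begin{lemma}\label{l.lip}
There is $L=L(\gamma,\eta)$ such that, for every regular pair, each of $\hrho_1$
and $T$ agrees on $\cE_A\cap\cE_B$ with a function of $\bz$ that is bounded by $L$
and $L/\sqrt n$-Lipschitz in the Frobenius norm. Moreover,
$|T-1|\le L(1-\hat\lambda)_+$.
\end{lemma}

Proof. Let $P_A,P_A'$ be the projections on the column space of $\bx^{(A)}$ for
$\bz,\bz'\in\cE_A$. Then
$\|P_A-P_A'\|=\|(I-P_A')P_A\|\le\|\bz-\bz'\|/(c_1\sqrt n)$. The $\hrho_j$ are
singular values of $P_AP_B$, so each is $2/(c_1\sqrt n)$-Lipschitz on
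$\cE_A\cap\cE_B$.

The quantity $\hat C=n^{-1}\sum_j\hrho_j^2/(\hat\lambda^2-\hrho_j^2)$ is bounded,
and Lipschitz in the maximum norm of $(\hrho_j)$, as its denominators are at least
$\eta^2$. For $\hat\lambda<1$,
\[
\frac1{\hat h(\hat\lambda)\vee1}=
\frac{1-\hat\lambda^2}{\max\{1-\gamma_1-\gamma_2-(1-\hat\lambda^2)\hat C,\ 1-\hat\lambda^2\}},
\]
and the denominator is at least $(1-2\gamma)/(1+\hat C)$. This gives the last
claim, and shows that $T$ is bounded and Lipschitz in $(\hrho_j)$. Finally, a
bounded Lipschitz function on a subset extends to the whole space with the same
bounds.\hfill$\Box$

By (F2), both $\hrho_1$ and $T$ are within any fixed distance of deterministic
numbers, except with probability $Ce^{-cn}$. In particular, they converge in
probability to constants along subsequences.

\begin{lemma}\label{l.edge}
If $\rho_1\le\tau_-$ and $\rho\in(\tau_-,1)$ is fixed, then
$\hrho_1\le\Phi(\rho)+o_P(1)$.
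\end{lemma}

Proof. We may assume that $\gamma_1,\gamma_2$ and $h=h(\rho)$ converge. Fix
$\lambda$ with $\lim\Phi(\rho)<\lambda<1$; if there is none, the claim is trivial.
Let $s=\lambda/\sqrt{1-\lambda^2}$. After a change of basis in each group, the
data are $\bg$ and $\bg F+\be$. Here $\bg\in\R^{n\times a}$ and $\be\in\R^{n\times b}$
are independent standard Gaussian matrices, and $F$ is rectangular diagonal with
$F_{jj}^2=\rho_j^2/(1-\rho_j^2)$. Let $P$ project on the column space of $\bg$, and put
\[
\Xi=n^{-1/2}\max_{|v|=1}\big\{|\bg Fv+P\be v|-s|(I-P)\be v|\big\}.
\]
If $\Xi\le0$, then $\hrho_1\le\lambda$. It suffices to show $\limsup\EE\Xi<0$.
Indeed, $\Xi\ge-s\|\be\|/\sqrt n$, so Cauchy--Schwarz then gives
$\liminf\PP[\hrho_1\le\lambda]>0$, and concentration gives $\hrho_1\le\lambda+o_P(1)$.

Given $\bg$, the matrices $P\be$ and $(I-P)\be$ are independent. Apply
(\ref{gord}) to the second and then (\ref{slep}) to the first. With new standard
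Gaussian vectors $g\in\R^n$ and $\xi\in\R^b$,
\[
\EE\Xi\le n^{-1/2}\EE\max_{|v|=1}\big\{|\bg Fv+Pg|+\sqrt{1+s^2}\,\xi^Tv\big\}
-s\sqrt{1-\gamma_1}+o(1).
\]
We have $|\bg Fv+Pg|^2=|\bg Fv+g|^2-|(I-P)g|^2$. For fixed $\nu>0$, the inequality
$y\le\nu/2+y^2/(2\nu)$ now yields
\begin{equation}\label{xi}
\EE\Xi\le\frac\nu2-\frac{1-\gamma_1}{2\nu}-s\sqrt{1-\gamma_1}
+\EE\max_{|v|=1}\Big\{\frac{|\bg Fv+g|^2}{2\nu n}+\sqrt{1+s^2}\,\ell_2\Big\}+o(1),
\end{equation}
where $\ell_2=\xi^Tv/\sqrt n$. Write $|y|^2=\max_x(2x^Ty-|x|^2)$ and apply
(\ref{slep}) to the matrix $(\bg,g)$, with $w=(Fv,1)$ and $x$ in balls of growing
radius. At a cost of $o(1)$, this replaces $|\bg Fv+g|^2/n$ by $\ell_1^2$, where
\[
\ell_1=\sqrt{1+|Fv|^2}+\xi'^TFv/\sqrt n
\]
and $\xi'\in\R^a$ is another independent standard Gaussian vector.

Let $\vartheta=\rho^2/(1-\rho^2)$ and $D=\vartheta I_b-F^TF\succeq cI_b$. Both
$\ell_1$ and $\ell_2$ are linear forms in the vector $(\sqrt{1+|Fv|^2},D^{1/2}v)$,
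whose squared length is $1+\vartheta$. The Gram matrix of the two forms is
$\diag(1+k_1,k_2)+o(1)$ in $L^2$, where $k_1=\tr(FD^{-1}F^T)/n$ and
$k_2=\tr(D^{-1})/n$. Up to $o(1)$, the expectation in (\ref{xi}) is therefore at most
\[
\max_{x_1^2+x_2^2\le1+\vartheta}\Big\{\frac{(1+k_1)x_1^2}{2\nu}
+\sqrt{(1+s^2)k_2}\,x_2\Big\}
\le\frac{(1+k_1)(1+\vartheta)}{2\nu}+\frac{\nu(1+s^2)k_2}{2(1+k_1)} .
\]
From the definitions, $1+k_1=(1-\rho^2)h$ and $\vartheta k_2=\gamma_2+k_1$. Hence
$(1+k_1)(1+\vartheta)=h$ and $k_2/(1+k_1)=(h-1+\gamma_2)/(\rho^2h)-1$, so that
\[
\EE\Xi\le\frac{h-1+\gamma_1}{2\nu}
+\frac{\nu(1+s^2)}2\Big(\frac{h-1+\gamma_2}{\rho^2h}-\lambda^2\Big)
-s\sqrt{1-\gamma_1}+o(1).
\]
Choosing the $\nu$ that is optimal in the limit gives
\[
\EE\Xi\le\sqrt{1+s^2}\Big\{\sqrt{\lambda^2(1-\gamma_1)-h(\lambda^2-\Phi(\rho)^2)}
-\lambda\sqrt{1-\gamma_1}\Big\}+o(1),
\]
whose limit is negative.\hfill$\Box$

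\begin{lemma}\label{l.invert}
Suppose that $\hat\lambda\to\lambda<1$ in probability. Then there is $c>0$ such
that $\rho_1^2+c\le T\le1-c$ with probability tending to one, and
$\Phi(\sqrt T)\to\lambda$ in probability.
\end{lemma}

Proof. Inequalities in this proof hold with probability tending to one. Use
population canonical coordinates and divide the data by $\sqrt n$. This gives
matrices $\bx_1,\bx_2$ whose $j$th columns have joint covariance $R_j\otimes I_n/n$,
with independence across $j$. Here and below,
\[
R_j=\begin{pmatrix}1&\rho_j\\\rho_j&1\end{pmatrix},\quad
\Lambda=\begin{pmatrix}\lambda&-1\\-1&\lambda\end{pmatrix},\quad
\bw=\begin{pmatrix}\bx_1&0\\0&\bx_2\end{pmatrix},\quad
M=\bw^T(\Lambda\otimes I_n)\bw .
\]
By (F1), $\|\bw\|\le3$ and $M\succeq(\lambda-\hrho_1)\bw^T\bw\succeq cI$. Let
$H\succeq0$ be the $2\times2$ matrix of the traces, divided by $n$, of the four
$n\times n$ blocks of $\bw M^{-1}\bw^T$. It is invariant under a change of basis in
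either group. In sample canonical coordinates one finds
\[
H_{12}=\frac1n\sum_j\frac{\hrho_j^2}{\lambda^2-\hrho_j^2},\qquad
H_{kk}=\frac{\gamma_k+H_{12}}\lambda\quad(k=1,2).
\]
With $\hat h=\hat h(\lambda)$, it follows that $\tr(\Lambda H)=\gamma_1+\gamma_2$ and
\[
\Omega:=\Lambda-\Lambda H\Lambda=\begin{pmatrix}\omega_1&-w\\-w&\omega_2\end{pmatrix},
\quad w=(1-\lambda^2)\hat h,\quad
\omega_k=\frac{1-\lambda^2}\lambda(\hat h-1+\gamma_k).
\]

\emph{Step 1: removing a pair of columns.} For $j\le a\wedge b$, let $\bw_j$ consist
of columns $j$ and $a+j$ of $\bw$, and let the subscript $-j$ denote their removal.
The corresponding $2\times2$ block of $M^{-1}$ is the inverse of the Schur complement
\[
\bw_j^T\big\{\Lambda\otimes I-(\Lambda\otimes I)\bw_{-j}M_{-j}^{-1}\bw_{-j}^T
(\Lambda\otimes I)\big\}\bw_j\succeq cI .
\]
The matrix in braces is independent of $\bw_j$. So is the event
$\{M_{-j}\succeq cI,\|\bw_{-j}\|\le3\}$, on which that matrix is bounded. Restoring
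the two columns changes it by a bounded matrix of rank at most two. By (F2) and a
union bound, the Schur complement is $\Omega\circ R_j+o_P(1)$, uniformly in $j$.

Consequently $\Omega\circ R_j\succeq cI$, after decreasing $c$. In particular
$\omega_1,\omega_2$ and $w\ge\lambda\omega_1$ are bounded away from zero. Since
$\Omega\preceq\Lambda$, one eigenvalue of $\Omega$ is at most $\lambda-1$. The other is
at least $\omega_1$, so $\det\Omega\le-c$. As $\Omega$ is bounded, we obtain
\begin{equation}\label{Ttilde}
\rho_1^2+c\le\tilde T\le1-c,\qquad
\tilde T:=\frac{\omega_1\omega_2}{w^2}=\frac{\psi(\hat h)}{\lambda^2}.
\end{equation}

\emph{Step 2: removing an observation.} Let $Y\in\R^{(a+b)\times2}$ have as columns
the rows $1$ and $n+1$ of $\bw$. Then $M_0=M-Y\Lambda Y^T$ is independent of $Y$.
Multiplying $\bx_1$ and $\bx_2$ on the left by the same uniform orthogonal matrix
preserves their joint law and leaves $M$ and $H$ unchanged. Thus the entries of
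$Y^TM^{-1}Y$ can be treated as bounded quadratic forms in a uniform unit vector,
and $Y^TM^{-1}Y=H+o_P(1)$.

The eigenvalues of $M^{-1/2}M_0M^{-1/2}$ are one and the two real eigenvalues of
$I_2-\Lambda Y^TM^{-1}Y$. Up to $o_P(1)$, these two have sum
$2-\gamma_1-\gamma_2\in[1,2]$ and product $\det\Omega/\det\Lambda\ge c$. Hence
$M_0\succeq cI$.

Let $K=\EE[Y'^TM^{-1}Y'\mid M]$ for an independent copy $Y'$ of $Y$. Since
$M_0^{-1}-M^{-1}$ is bounded and has rank at most two, (F2) gives
$Y^TM_0^{-1}Y=K+o_P(1)$. The identity $M_0^{-1}-M^{-1}=M_0^{-1}Y\Lambda Y^TM^{-1}$
then yields $K-H=K\Lambda H+o_P(1)$. This is equivalent to
$(\Lambda^{-1}+K)\Omega=I+o_P(1)$, so
\begin{equation}\label{dyson}
\Omega^{-1}=\Lambda^{-1}+K+o_P(1).
\end{equation}

\emph{Step 3: conclusion.} By Step 1,
\[
K_{12}=\frac1n\sum_j\rho_j(M^{-1})_{j,a+j}
=\frac1{nw}\sum_j\frac{\rho_j^2}{\tilde T-\rho_j^2}+o_P(1).
\]
Also $(\Omega^{-1})_{12}=-1/\{w(1-\tilde T)\}$ and
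$(\Lambda^{-1})_{12}=-1/(1-\lambda^2)$. So the off-diagonal entry of (\ref{dyson})
says that $\hat h=h(\tilde T^{1/2})+o_P(1)$. By (\ref{Ttilde}), this gives
$\hat h\ge1+c$ and $\Phi(\tilde T^{1/2})\to\lambda$. Since $\hat\lambda\to\lambda$, we
have $T=\tilde T+o_P(1)$. The functions $\Phi(\sqrt{\cdot}\,)$ are uniformly
Lipschitz on intervals $[\rho_1^2+c,1-c]$, and the lemma follows.\hfill$\Box$

The next lemma identifies the worst pair: two groups of equal rank with all
canonical correlations equal to $\tau_-$.

\begin{lemma}\label{l.flat}
For a regular pair with $\rho_1\le\tau_-<\rho<1$, we have
$\rho\le\Phi(\rho)\le\Phi_\gamma(\rho)$. If $2\gamma\kappa(\tau_-,\rho)<1$, then also
$(\log\Phi)'(\rho)\ge(\log\Phi_\gamma)'(\rho)>0$.
\end{lemma}

Proof. Write $\tau=\tau_-$, and let a dot denote differentiation in $\rho^2$. Put
$h_\gamma=1/(1-\rho^2)+\gamma\tau^2/(\rho^2-\tau^2)$. With $x$ from (\ref{flat}),
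\[
h_\gamma=\frac{x+\gamma\tau^2}{\rho^2-\tau^2},\quad
h_\gamma-1+\gamma=\frac{\rho^2(x+\gamma)}{\rho^2-\tau^2},\quad
\dot h_\gamma=\frac{x^2-\gamma\tau^2}{(\rho^2-\tau^2)^2},
\]
so $\rho\Phi_\gamma=1-(1-\gamma)/h_\gamma$. Since $a\wedge b\le\gamma n$, we have
$1/(1-\rho^2)\le h\le h_\gamma$ and $\dot h\ge\dot h_\gamma$. The first claim follows
from
\[
\rho^2\le1-1/h\le\sqrt{\psi(h)}\le1-(1-\gamma)/h_\gamma .
\]
For the second, with $N$ from (\ref{N}),
\begin{align}
\frac{d\log\Phi^2}{d\rho^2}&=\frac{\dot h}h\sum_{k=1}^2
\frac{1-\gamma_k}{h-1+\gamma_k}-\frac1{\rho^2},\label{der1}\\
\frac{d\log\Phi_\gamma^2}{d\rho^2}&=\frac{\dot h_\gamma}{h_\gamma}\,
\frac{2(1-\gamma)}{h_\gamma-1+\gamma}-\frac1{\rho^2}
=\frac{x^2\det(I-\gamma N^TN)}{\rho^2(x+\gamma\tau^2)(x+\gamma)}.\label{der2}
\end{align}
The last equality uses (\ref{Ninv}) and the identity
\[
2(1-\gamma)(x^2-\gamma\tau^2)-(x+\gamma\tau^2)(x+\gamma)
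=x^2-\gamma\{2x^2+(1+\tau^2)x+2\tau^2\}+\gamma^2\tau^2 .
\]
If $\gamma\|N\|^2<1$, then (\ref{der2}) is positive, and hence $\dot h_\gamma>0$. The
ratio $(1-y)/(h-1+y)$ is convex and decreasing in $y\in[0,1]$, and decreasing in
$h$. Therefore (\ref{der1}) is at least (\ref{der2}).\hfill$\Box$

From now on the constants are those of (\ref{tuning}).

\begin{lemma}\label{l.test}
Along any sequence of regular pairs, $T\ge\rho_1^2-o_P(1)$. If $\rho_1\le\tau_-$,
then $\PP[T\le\tau_1^2]\to1$.
\end{lemma}

Proof. Pass to a subsequence on which $\hat\lambda\to\lambda$. The first claim
follows from Lemma \ref{l.invert} if $\lambda<1$, and from the last part of Lemma
\ref{l.lip} otherwise.

Now let $\rho_1\le\tau_-$. For $\rho>\tau_0$ we have $2\gamma\kappa(\tau_-,\rho)<1$. By
Lemma \ref{l.flat}, $\Phi$ increases on $[\tau_0,1)$ to its limit $1$, and
\[
\Phi(\tau_1)-\Phi(\tau_0)\ge\tau_0\{\Phi_\gamma(\tau_1)/\Phi_\gamma(\tau_0)-1\}=2\eta .
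\]
Lemma \ref{l.edge} with $\rho=\tau_0$ gives $\hat\lambda\le\Phi(\tau_1)-\eta+o_P(1)$.
Thus $\lambda<1$, and Lemma \ref{l.invert} gives $\Phi(\sqrt T)<\Phi(\tau_1)$ with
probability tending to one. This excludes $\sqrt T\ge\tau_1$.\hfill$\Box$

The last lemma handles groups that depend on the data.

\begin{lemma}\label{l.adapt}
Let $g$ be a standard Gaussian vector. Given $g$, draw
$\omega=(\omega_1,\ldots,\omega_k)$ sequentially, where $\omega_s$ is taken from a
finite set determined by $\omega_1,\ldots,\omega_{s-1}$, with probability proportional
to $\exp\{u_{\omega_1,\ldots,\omega_s}(g)\}$. Assume that all functions $u$ are
$\beta$-Lipschitz. For each fixed $\omega$, let $f_\omega$ be bounded and 1-Lipschitz
with Gaussian mean zero. Then, with absolute constants, $F=f_\omega(g)$ satisfies
\[
\PP[|F|>y]\le C\exp\{-cy^2/(1+k\beta^2)\}.
\]
\end{lemma}

Proof. Let $\pi_\omega(g)$ be the conditional probability of $\omega$, and let
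$S=\nabla\log\pi_\omega(g)$. Given almost any $g$, the vector $S$ is a sum of $k$
martingale differences of length at most $2\beta$. Hence
$\PP[|S|>y]\le2\exp\{-y^2/(8k\beta^2)\}$ by \citet[Theorem 3.5]{pinelis}, and the
$L^{2j}$ norms satisfy $\|S\|_{2j}\le C\beta\sqrt{kj}$.

For fixed $\omega$, the covariance identity in (F2) gives
$\EE[f_\omega\varphi]\le\EE|\nabla\varphi|$ for bounded Lipschitz $\varphi$. Take
$\varphi=\pi_\omega f_\omega^{2j-1}$ and sum over $\omega$:
\[
\EE F^{2j}\le(2j-1)\EE F^{2j-2}+\EE[|F|^{2j-1}|S|].
\]
H\"older's inequality gives $\|F\|_{2j}^2\le2j-1+\|F\|_{2j}\|S\|_{2j}$. So
$\|F\|_{2j}\le C\sqrt{j(1+k\beta^2)}$ for all $j\ge1$, which implies the
claim.\hfill$\Box$

\textbf{Proof of Theorem \ref{th.upper}.} We may assume that $n$ is large and
$m\le n^2$, since otherwise the bound exceeds one for large $C$. Note that
$d\le2\gamma n$. The event $\cE=\bigcap_r\cE_{G_r}$ has
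$\PP[\cE^c]\le pe^{-cn}$, and it implies $\cE_A$ for every subset $A$ of a true cluster.

Consider disjoint sets $A,B$, each contained in a true cluster. Call the pair
\emph{internal} if the two true clusters coincide. If $A\cup B$ has rank above
$2\gamma n$, then $T=0$ almost surely. If not, and $\rho(A,B)=1$, then $T=1$ almost
surely. In these cases let $\bar T$ be that constant. All other pairs are regular,
and we let $\bar T$ be the Lipschitz function from Lemma \ref{l.lip}. Thus
$T=\bar T$ almost surely on $\cE$. Put $\mu=\EE\bar T$. Lemma \ref{l.test} holds
along arbitrary sequences, so for $n\ge n_0(\tau_-,\tau_0,\tau_+)$,
\[
\mu\le\theta-\delta\ \mbox{ for non-internal pairs},\qquad
\mu\ge\theta+2\delta\ \mbox{ for internal pairs with }\rho\ge\tau_+ .
\]
Take a union of true clusters, and a partition of it that refines them. Call this
partition \emph{good} if $|\bar T-\mu|\le\delta$ for all pairs of its parts. On
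$\cE$, a good partition has no eligible non-internal pair. By (b), it has an
internal pair with $T\ge\theta+\delta$, unless it consists of true clusters.

\emph{Step 1: reduction to two clusters.} Given $\bz$, Algorithm \ref{alg2} is the
jump chain of the continuous-time process in which each eligible pair merges at
rate $n^{6T/\delta}$. Define a restricted process by setting the rates of
non-internal pairs to zero. The two processes can be coupled to agree until a
non-internal pair becomes eligible. Hence $\tilde\cG=\cG^0$ if $\cE$ holds and the
restricted process visits only good partitions.

A partition is good if its restriction to each $G=G_r\cup G_\ell$, $r\le\ell$, is
good. The restricted process evolves independently in different true clusters,
given $\bz$. So its jump chain on $G$ chooses among the eligible internal pairs in
$G$, with weights $n^{6T/\delta}$.

\emph{Step 2: removing the cutoff.} Fix $G$. Compare this chain with the smooth
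chain that chooses among \emph{all} internal pairs in $G$, with weights
$n^{6\bar T/\delta}$, until none is left. There are at most $m^2$ internal pairs at
any time. On $\cE$, at a good partition, each transition probability of the first
chain is therefore at most $1+m^2n^{-6}$ times that of the smooth chain. There are
at most $2m$ steps, and $(1+m^2n^{-6})^{2m}\le e^2$. Sum over all paths up to their
first partition that is not good. This shows that, on $\cE$, the first chain is at
most $e^2$ times as likely as the smooth chain to reach such a partition.

\emph{Step 3: the smooth chain.} This chain makes a fixed number $k\le2m$ of steps
and satisfies Lemma \ref{l.adapt} with $\beta=6L\log n/(\delta\sqrt n)$. Fix a time
and two variables of $G$. Let $f_\omega=\sqrt n(\bar T-\mu)/L$, evaluated at the parts
that contain these variables at that time along the path $\omega$. If the parts
coincide, let $f_\omega=0$. The lemma gives
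\[
\PP[|f_\omega(\bz)|>\delta\sqrt n/L]\le C\exp\{-cn^2/(n+m\log^2n)\}.
\]
There are at most $p^5$ choices of $G$, the time and the two variables. This
proves the theorem with $p^5$ in place of $p$. The stated form follows from
$\min(1,y)\le y^{1/5}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th.alg1}}\label{p.alg1}

The function defining $\kappa_1$ tends to infinity at both ends of the interval,
so its minimum is attained. Moreover $\kappa_1>2$, because $1-\rho>\tau_+-\rho$ and
\[
(\rho-\tau_-^2)(1+\rho)-2(\rho^2-\tau_-^2)=(1-\rho)(\rho+\tau_-^2)>0 .
\]
By (\ref{flat}), $\Phi_\gamma(\rho)-\tau_+$ has the sign of
$\gamma(\rho-\tau_+\tau_-^2)-x(\tau_+-\rho)$. Also, the limits of $\Phi_\gamma$ at
$\tau_-$ and at $1$ are at least one. Therefore
\begin{equation}\label{sign}
\inf_{\tau_-<\rho<1}\Phi_\gamma(\rho)-\tau_+\quad\mbox{has the sign of}\quad\gamma-1/\kappa_1 .
\end{equation}

\emph{Statement 1.} Let $\gamma=1/\{(1+\eps)\kappa_1\}$, and choose $\rho,\tau$ with
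$\Phi_\gamma(\rho)<\tau<\tau_+$. By Lemmas \ref{l.lip}, \ref{l.edge} and \ref{l.flat},
$\PP[\hrho(G_r,G_\ell)>\tau]\le Ce^{-cn}$, uniformly in $\Sigma$ and $r\neq\ell$.

By (b), $\cG^0$ can be built from singletons by a nonrandom sequence of $p-q$
merges of pairs with $\rho(A,B)\ge\tau_+$. For such a pair, $\hrho(A,B)$ is at least
the sample correlation of the leading population canonical variables. By (F2),
this exceeds $\tau$ except with probability $Ce^{-cn}$.

Outside all these exceptional events, monotonicity of $\hrho$ shows that Algorithm
\ref{alg1} never merges across true clusters. By induction along the nonrandom
sequence, each set formed there lies in one part of the output. Hence
$\hat\cG(\tau)=\cG^0$.

\emph{Statement 2.} Decreasing $\eps$ if necessary, assume that
$\gamma=1/\{(1-\eps)\kappa_1\}<1/2$. Let $k=\lceil\gamma n\rceil\le d$. Take two
clusters $G_1,G_2$ of size $k$ from $\Sigma_0$, transformed as in Step 4 of Section
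\ref{p.lower}. Add an independent cluster $\{i,j\}$ with correlation $\tau_+$, and
fill up with independent singletons.

For $(G_1,G_2)$ we have $\Phi=\Phi_{k/n}\ge\Phi_\gamma$. Apply Lemma \ref{l.invert},
with a slightly larger $\gamma$ and arbitrarily small $\eta$. It shows that every
subsequential limit of $\hrho(G_1,G_2)$ is at least $\inf\Phi_\gamma$, which exceeds
$\tau_+$ by (\ref{sign}). Meanwhile $\hrho(\{i\},\{j\})\to\tau_+$. But
$\hat\cG(\tau)=\cG^0$ requires $\hrho(G_1,G_2)\le\tau<\hrho(\{i\},\{j\})$.

\emph{Statement 3.} For $\gamma=1/\kappa_1$, the function $\Phi_\gamma$ attains its
minimum at some $\rho\in(\tau_-,\tau_+)$. There (\ref{der2}) vanishes. So $1/\gamma$ is
an eigenvalue of $N^TN$, and $\dot h_\gamma>0$. The latter means
$1/\gamma>\tau_-^2/x^2=\det(N^TN)$, so the other eigenvalue is below one. Thus
$\kappa_1=\|N\|^2=2\kappa(\tau_-,\rho)>2\kappa^*$.\hfill$\Box$

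\subsection{Proof of Proposition \ref{prop}}\label{p.prop}

Apply (F1) to the $q(q+1)/2$ sets $G_r\cup G_\ell$, $r\le\ell$. With probability at
least $1-e^{-t}$, every $v$ supported on one of them satisfies
\[
(1-u)^2v^T\Sigma v\le|\bx v|^2/n\le(1+u)^2v^T\Sigma v .
\]
The number $e^{2z(\rho(A,B))}$ is the supremum of $\Var(Y_1+Y_2)/\Var(Y_1-Y_2)$ over
linear combinations $Y_1,Y_2$ of the two groups. The same holds for the sample
version. So for $A,B$ inside such a set, the Fisher transforms of $\hrho$ and $\rho$
are both infinite or differ by at most $2z(u)<\Delta/2$. This is the generalized
Wielandt inequality \citep{ls}. Hence (a) and (b) hold in the sample, with
$\hrho<\tau$ and $\hrho>\tau$ respectively, and Algorithm \ref{alg1} returns $\cG^0$.

For the converse, take $\lfloor p/2\rfloor$ independent pairs of variables with
variances $\cosh y$ and covariance $\sinh y$, and a singleton if $p$ is odd. For
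each pair, choose $y$ independently and uniformly from $\{z(\tau_-),z(\tau_+)\}$.
The two covariance matrices have common eigenvectors and eigenvalues $e^{\pm y}$.
The Hellinger affinity for $n$ observations is thus
$\cosh(\Delta/2)^{-n}\ge e^{-n\Delta^2/8}$. The Bayes error for each pair is at least
one quarter of the squared affinity, and the posterior factorizes over the
pairs.\hfill$\Box$

\end{document}
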